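# Robust Submodular Selection over a Matroid: Improved Fractional Guarantees under Bounded Curvature, and Their Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how to choose one independent set of a matroid so that a large fraction of many monotone submodular objectives reach $\beta$ times the max-min optimum. The MatSat algorithm of Powers et al. guarantees the fraction $1-1/(e(1-\beta))$. We give a randomized polynomial-time algorithm, SwapSat, whose guarantee is positive and strictly larger whenever the objectives have curvature at most $\kappa<1$ and $0<\beta<1-\kappa/e$. We also prove an NP-hardness bound for every $\kappa$ and $\beta$. Up to an arbitrarily small additive loss, SwapSat meets this bound when $\beta\le4/(9+7\kappa)$ and is within a factor of four of it otherwise. For additive objectives on a partition matroid with unit capacities, a second algorithm attains the optimal fraction $1-e^{\beta-1}$ for all $0<\beta<1$. At $\kappa=1$ the hardness bound equals the MatSat guarantee, which therefore cannot be improved for unrestricted instances.**

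## I. Introduction

A selection of sensors, facilities or data points often has to serve many objectives at once. Given monotone submodular functions $f_1,\dots,f_M$ and a matroid $(V,\mathcal I)$, the robust optimum is

$$\mathrm{OPT}=\max_{S\in\mathcal I}\min_i f_i(S).$$

This value admits no multiplicative approximation in general unless P = NP [2]. Positive results typically enlarge the solution [2], [3] or limit the number of objectives [4], [5].

Powers et al. [1] keep the solution feasible and allow any $M$, but give up on some of the objectives. Their algorithm, MatSat, uses an $\alpha$-approximation for a single objective to bring a fraction $(\alpha-\beta)/(1-\beta)$ of the objectives to $\beta\,\mathrm{OPT}$, up to a search tolerance. With the best ratio $\alpha=1-1/e$ [6], the fraction is

$$\gamma_{\rm MS}(\beta)=1-\frac1{e(1-\beta)}.\tag{1}$$

Related fractional guarantees appear in [7], [8]. We know of no better bound for a general matroid and arbitrary $M$. For additive objectives, the Chernoff bound for swap rounding [4] also yields the fraction $1-e^{\beta-1}\beta^{-\beta}$.

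This paper improves (1) as a function of the curvature $\kappa\in[0,1]$ of the objectives, and bounds how far any improvement can go. Put

$$h(m)=(1-\kappa)m+\kappa(1-e^{-m}),\qquad \alpha_\kappa=h(1)=1-\kappa/e.$$

For $0<\beta<\alpha_\kappa$ let $\delta\in(0,1)$ solve $h(\delta)=\beta$, and for $\beta\ge\alpha_\kappa$ let $\delta=1$. Define

$$\gamma^*_\kappa(\beta)=1-e^{\delta-1}.\tag{2}$$

Then $\gamma_0^*(\beta)=1-e^{\beta-1}$, while $\gamma^*_1(\beta)=\gamma_{\rm MS}(\beta)$ for $\beta\le1-1/e$. Up to an arbitrarily small additive loss, we prove the following.

1) On every matroid, for $\kappa<1$ and $0<\beta<\alpha_\kappa$, SwapSat strictly exceeds (1) and achieves at least $\gamma^*_\kappa(\beta)/4$. It achieves $\gamma^*_\kappa(\beta)$ itself if $\beta\le4/(9+7\kappa)$ (Theorem 1).
2) For additive objectives on a partition matroid with unit capacities, $\gamma_0^*(\beta)$ is achievable for all $0<\beta<1$ (Theorem 2).
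3) Exceeding $\gamma^*_\kappa(\beta)$ is NP-hard, even on those partition matroids (Theorem 3).

Both algorithms bound the success probability of each objective separately. All results concern a single matroid.

Section II gives the background, and Section III interprets the results for sonar. Section IV presents the algorithms and their analysis, and Section V proves the hardness bound.

## II. Submodularity, Curvature and Matroids

Let $n=|V|$. The objectives satisfy $f_i(\emptyset)=0$ and are given by rational-valued oracles. Write $f(v|A)$ for the gain from adding $v$ to $A$. A monotone submodular function has *curvature at most $\kappa$* [9] if

$$f(v|A)\ge(1-\kappa)f(v)\qquad\text{for all }v\notin A.$$

Every such function has curvature at most 1, and curvature 0 means that $f$ is additive. For a single objective, $\alpha_\kappa$ is the optimal approximation ratio [10].

We also use functions of multisets $R\in\mathbb Z_{\ge0}^V$, with $g(v|R)=g(R+v)-g(R)$. Call $g$ *DR* if these gains are nonnegative and nonincreasing in $R$. If $g$ is DR, then so is $\min\{g,a\}$, whose gains are $\min\{g(v|R),(a-g(R))^+\}$.

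Given $x\in\mathbb R_{\ge0}^V$, write $x(B)=\sum_{v\in B}x_v$. Let $\Pi_u$ be the multiset whose multiplicities are independent Poisson variables with means $ux_v$. Every $F$ with bounded gains satisfies

$$\frac d{du}\mathbb E F(\Pi_u)=\sum_v x_v\,\mathbb E F(v|\Pi_u).\tag{3}$$

In particular, $\mathbb EF(\Pi_u)$ is nondecreasing and concave in $u$ when $F$ is DR.

The matroid is given by an independence oracle. We assume that it has no loops and has rank $\rho\ge1$. Let $\mathcal P$ be the convex hull of its independent sets. A *unit partition matroid* permits at most one element from each part of a partition of $V$. We use three known facts.

1) For bases $T,S$ there is a bijection $\pi:T\to S$, fixing $T\cap S$, such that $S-\pi(v)+v$ is a base for every $v\in T$ [11]. It can be found by bipartite matching.
2) Separation over $\mathcal P$, and decomposition of a point of $\mathcal P$ into independent sets, take polynomial time [12].
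3) If $Y$ is a finite sum of independent nonnegative variables, each of mean at most 1, then for every $\theta>0$,
$$\Pr[Y<\mathbb EY+\theta]\ge\min\{\theta/(1+\theta),\,1/e\}.\tag{4}$$

Inequality (4) was conjectured by Feige [13] and proved by Ling [14, Corollary 1.3]; see also [15]. Only Theorem 2 uses it. We suppress the standard finite-precision details of sampling and of the ellipsoid method.

## III. Application to Ping Sequence Optimization

In the sonar model of [1], buoy $v$ detects target $i$ with probability $P_{i,v}$, which we take to be less than 1. The objective for target $i$ is

$$f_i(S)=1-\prod_{v\in S}(1-P_{i,v}).$$

The transformed objective $-\ln(1-f_i)$ is additive, so our algorithms apply to it with $\kappa=0$, up to an arbitrarily small error from rounding the logarithms. If $c^*$ is the best worst-case detection probability, then level $\beta$ for the transformed objective means

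$$f_i(S)\ge1-(1-c^*)^\beta\ge\beta c^*.$$

Suppose the buoys fall into groups, and two buoys interfere exactly when they share a group. The constraint is then a unit partition matroid. For $c^*=0.8$ and $\beta=1/2$, Theorem 2 gives detection probability at least $0.55$ to at least 39% of the targets in expectation. Bound (1) gives about 26% when applied to the transformed objectives, and nothing when applied to the original ones. Other interference patterns require an intersection of matroids, which our theorems do not cover.

## IV. Swap Rounded Saturate (SwapSat)

Saturate [2] and MatSat [1] maximize the average of the truncated objectives $\min\{f_i,c\}$. We instead separate, for each objective, the elements that suffice on their own from those that must accumulate. This division into large and small elements is familiar from max-min allocation [16].

We first compute a fractional point that is good for every objective, in the spirit of [4]. Curvature enters by splitting off an additive part, as in [10]. We then round the point by a random walk on bases.

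Single-swap walks analyzed through a thinned copy of the current base are due to Ganz Rozenman et al. [17], with variants in [18], [19] and a related potential in [20]. Lemma 3 is a form of their calculation. The new part of the rounding analysis is in Lemmas 4 and 5. When the mean of an objective barely exceeds its threshold, they give a success probability linear in the excess, whereas a Chernoff bound gives a quadratic one.

### A. The algorithm

Fix $\beta\in(0,1)$ and a trial level $c>0$, and set $\lambda=(1-\kappa)(1-\beta)$. The large elements for objective $i$ are $B_i=\{v:f_i(v)\ge\beta c\}$. The remaining elements are measured by

$$g_i(R)=\frac1c\Big[f_i(\operatorname{supp}R\setminus B_i)+(1-\kappa)\sum_{v\notin B_i}(R_v-1)^+f_i(v)\Big].$$

By the curvature assumption, $g_i$ is DR and

$$(1-\kappa)g_i(v)\le g_i(v|R)\le g_i(v)\le\beta.$$

Also $g_i(v)=0$ on $B_i$. It follows that the remainder $r_i(R)=g_i(R)-(1-\kappa)\sum_vR_vg_i(v)$ satisfies $0\le r_i\le\kappa g_i$.

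For a multiset $R$ and $s\in[0,1]$, consider the following linear inequality in $x$:

$$\sum_vx_v\min\{g_i(v|R),s\}\ \ge\ (1-x(B_i))\,\big(\min\{1-r_i(R),(1+\lambda)s\}\big)^+.\tag{5}$$

To *test $R$* is to check (5) for every $i$ and for the three values $s=1$, $s=(1-g_i(R))^+$ and $s=(\frac12-g_i(R))^+$. Below, $\xi>0$ is a small constant.

**Algorithm 1** Relax$(c,\beta)$

1. Run the ellipsoid method from a ball containing $[0,1]^V$. Report failure once the volume is below $\xi^n/n!$.
2. If the center $x$ is outside $\mathcal P$, cut with a separating hyperplane.
3. Otherwise test $\emptyset$ and $K$ independent samples $\Pi_u$, each with its own uniform $u\in[0,1]$. If an inequality is violated by more than $\xi$, cut with it.
4. If no cut was made, decompose $x$ into independent sets, extend each to a base, and return the resulting convex combination.

**Algorithm 2** SwapSat$(f_1,\dots,f_M,\kappa,\beta,\xi)$

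1. Set $\beta'=(1+\xi)\beta$. Call Relax$(c,\beta')$ for every positive $c=(1+\xi)^jf_i(v)$ with integer $0\le j\le\log_{1+\xi}n$.
2. Keep the combination $x$ returned for the largest $c$. If there is none, return any base.
3. Start from any base $S$. Set $N=\lceil\rho^2/\xi\rceil$ and draw $J$ uniformly from $\{0,\dots,N-1\}$.
4. Repeat $J$ times: draw a base $T$ from the combination, find an exchange bijection $\pi:T\to S$, draw $v\in T$ uniformly, and set $S\leftarrow S-\pi(v)+v$.
5. Return $S$.

Each call of Relax takes $O(n^2\log(n/\xi))$ iterations. Let $L$ be a polynomial bound on the total number of iterations over all calls, and take $K=\lceil\xi^{-1}\ln(L/\xi)\rceil$.

The guarantee is expressed through

$$\Lambda(\mu)=\min\Big\{1,\ \frac2{1+\mu},\ (2+\mu)e^{-\mu}\Big\}$$

and

$$\Gamma_\kappa(\beta)=1-\max_{0\le m\le1}e^{m-1}\min\Big\{\Lambda\Big(\frac{h(m)}\beta\Big),\ \frac{(1+\lambda m)e^{-(1+\lambda)m}}{1-\beta}\Big\}.\tag{6}$$

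**Theorem 1.** *Fix $\kappa\in[0,1]$, $0<\beta<\alpha_\kappa$ and $\epsilon>0$, and let $\xi$ be sufficiently small. For any matroid and any monotone submodular objectives of curvature at most $\kappa$, SwapSat runs in polynomial time and returns a base $S$ with*

$$\Pr[f_i(S)\ge\beta\,\mathrm{OPT}]\ge\Gamma_\kappa(\beta)-\epsilon\qquad\text{for every }i.$$

*Moreover:*

*(a) $\Gamma_\kappa(\beta)\ge\gamma_{\rm MS}(\beta)$, with strict inequality if $\kappa<1$;*

*(b) $\Gamma_\kappa(\beta)\ge\min\big\{\gamma^*_\kappa(\beta),\frac{\alpha_\kappa-\beta}{\alpha_\kappa+\beta}\big\}\ge\gamma^*_\kappa(\beta)/4>0$;*

*(c) $\Gamma_\kappa(\beta)\ge\gamma^*_\kappa(\beta)$ if $\beta\le4/(9+7\kappa)$.*

The theorem also gives a guarantee for a single set, as in [1]. By Markov's inequality, one run satisfies a fraction $\gamma=\Gamma_\kappa(\beta)-2\epsilon$ of the objectives with probability at least $\epsilon$. Repeat the algorithm and keep the set whose $\lceil\gamma M\rceil$-th largest objective value is greatest. This achieves the fraction $\gamma$ with high probability.

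### B. The fractional solution

**Lemma 1.** *If $f_i(O)\ge c$, then $x=\mathbf 1_O$ satisfies (5) for all $R$ and all $s\in[0,1]$.*

***Proof*** Drop the index $i$. If $O$ meets $B$, the right side is nonpositive. Otherwise $g(O)\ge1$, and there are two cases.

If $g(v|R)\le s$ for all $v\in O$, the left side is at least

$$g(R+O)-g(R)\ge1+(1-\kappa)\sum_vR_vg(v)-g(R)=1-r(R).$$

If not, some $w\in O$ contributes $s$. The singleton values of the other elements of $O$ sum to at least $1-\beta$, so their gains sum to at least $\lambda$. They therefore contribute at least $\min\{s,\lambda\}\ge\lambda s$. ∎

**Lemma 2.** *Relax$(c,\beta)$ never reports failure if $c\le\mathrm{OPT}$. With probability at least $1-\xi$, every point $x$ returned by any of the calls has the following property. For each $i$ there is an $m\in[0,1]$ such that $x(B_i)\ge1-m$ and*

$$\mathbb Eg_i(\Pi_1)\ge h(m)-3\xi,\qquad \mathbb E(1-g_i(\Pi_1))^+\le(1+\lambda m)e^{-(1+\lambda)m}+6\xi.$$

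***Proof*** Inequality (5) has the form $\langle a,x\rangle\ge b$ with $a\ge0$ and $b\in[0,1]$. Suppose $c\le\mathrm{OPT}$, and let $O$ be optimal. By Lemma 1, no point of $(1-\xi)\mathbf 1_O+\xi\mathcal P\subseteq\mathcal P$ violates (5) by more than $\xi$, so this set is never cut. Its volume is at least $\xi^n/n!$, which proves the first claim.

By the choice of $K$ and a union bound, with probability at least $1-\xi$ every accepted center would pass a fresh random test with probability at least $1-\xi$. Fix such a center $x$. It suffices to prove the conclusions for $x$, since they persist when $x$ increases.

Let $\mathrm{err}(u)\ge0$ be the expected largest violation when $\Pi_u$ is tested. Violations never exceed 1, so $\int_0^1\mathrm{err}(u)\,du\le2\xi$. Drop the index $i$, put $m=(1-x(B))^+$, and define

$$\phi(u)=\mathbb Eg(\Pi_u),\quad p(u)=\mathbb E(1-g(\Pi_u))^+,\quad q(u)=\mathbb E(1-2g(\Pi_u))^+.$$

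The test of $\emptyset$ gives $\sum_vx_vg(v)\ge m-\xi$. Hence (3), together with (5) at $s=1$, gives

$$\phi'(u)\ge m\big(1-\phi(u)+(1-\kappa)mu\big)-\xi-\mathrm{err}(u).$$

The function $h(mu)$ solves the corresponding equation without the error terms and has the same initial value. Integrating the difference gives $\phi(1)\ge h(m)-3\xi$.

For the other two tests, write $y=g(R)$ and recall that $1-r(R)\ge1-\kappa y$. At $s=(\frac12-y)^+$, the last factor of (5) equals $(1+\lambda)s$. At $s=(1-y)^+$, that factor is at least

$$(1+\lambda)(1-y)^+-\lambda(1-2y)^+.$$

Indeed, for $y\le1$ this expression equals $1-y+\lambda\min\{y,1-y\}$, and $\lambda\le1-\kappa$. By (3),

$$q'\le-(1+\lambda)mq+2\,\mathrm{err},\qquad p'\le-(1+\lambda)mp+\lambda mq+\mathrm{err}.$$

Since $p(0)=q(0)=1$, integration gives first $q(u)\le e^{-(1+\lambda)mu}+4\xi$ and then the stated bound on $p(1)$. ∎

### C. Rounding

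Now let $x$ be a convex combination of bases, and let $S'$ be the result of one swap from a base $S$. Let $S^t$ be the random subset that keeps each element of $S$ independently with probability $t$.

For a set function $Z_t$ and a multiset function $\psi_t$, both depending on $t\in[0,1]$, define

$$\mathcal LZ_t(S)=\rho\,\mathbb E[Z_t(S')-Z_t(S)],\qquad \mathcal DZ_t=\partial_tZ_t+t^{-1}\mathcal LZ_t,$$

$$\widehat\psi_t(S)=\mathbb E\psi_t(S^t),\qquad \mathcal A\psi_t(R)=\partial_t\psi_t(R)+\sum_vx_v\psi_t(v|R).$$

The parameter $t$ appears only in the analysis. All functions below are Lipschitz in $t$, and statements about derivatives hold for almost every $t\in(0,1)$.

**Lemma 3.** *If $-\psi_t$ is DR for every $t$, then $\mathcal D\widehat\psi_t(S)\le\mathbb E\,\mathcal A\psi_t(S^t)$ for every base $S$.*

***Proof*** Let $R=S^t$ and $R^w=R\setminus\{w\}$. For a swap that removes $w$ and inserts $v$, including the case $v=w$,

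$$\widehat\psi_t(S-w+v)=\mathbb E[\psi_t(R^w)+t\psi_t(v|R^w)]\le\mathbb E[\psi_t(R^w)+t\psi_t(v|R)].$$

Each $w\in S$ is removed with probability $1/\rho$, and each $v$ is inserted with probability $x_v/\rho$. With $\Delta=\sum_{w\in S}\mathbb E[\psi_t(R)-\psi_t(R^w)]$, this gives

$$\mathcal L\widehat\psi_t(S)\le t\sum_vx_v\mathbb E\psi_t(v|R)-\Delta.$$

Differentiating the sampling probabilities gives $\partial_t\widehat\psi_t(S)=\mathbb E\,\partial_t\psi_t(R)+\Delta/t$. The terms in $\Delta$ cancel in $\mathcal D\widehat\psi_t$. ∎

**Lemma 4.** *Let $G$ be DR with $G(\emptyset)=0$ and $G(v)\le1$ for all $v$. For a set $S$ and $t\in(0,1)$, put $D_k=\mathbb E(k-G(S^t))^+$. Then*

$$D_2-D_1\ge\min\{1,\ D_2/(2-t)\}.$$

***Proof*** If $G(S)\le1$, then $D_2-D_1=1$. Otherwise put $H=\min\{G,1\}$ and $R=S^t$. Since $H(S)=1$, we have $\sum_{v\in S\setminus R}H(v|R)\ge1-H(R)$. Conditioning on all coordinates other than $v$ gives

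$$tD_1\le t\,\mathbb E\sum_{v\in S\setminus R}H(v|R)=(1-t)\,\mathbb E\sum_{v\in R}H(v|R-v).\tag{7}$$

We claim that

$$\sum_{v\in R}H(v|R-v)\le(2-G(R))^+-2(1-G(R))^+.\tag{8}$$

The numbers $d_v=G(v|R-v)$, for $v\in R$, are at most 1 and sum to at most $G(R)$. This proves (8) when $G(R)\le1$.

If $G(R)=1+z$ with $z>0$, the left side of (8) is $\sum_v(d_v-z)^+$. With at most one positive term, this is at most $(1-z)^+$. With two or more, it is at most $(1+z)-2z=1-z$. So (8) holds in every case.

Combining (7) and (8) gives $tD_1\le(1-t)(D_2-2D_1)$. This rearranges to $D_2-D_1\ge D_2/(2-t)$. ∎

**Lemma 5.** *Let $\beta\in(0,1)$ and $B\subseteq V$. Let $g$ be DR, with $g(\emptyset)=0$, $g(v)\le\beta$ for all $v$, and $g(v)=0$ on $B$. Put $\mu=\mathbb Eg(\Pi_1)/\beta$. The output $S$ of the walk satisfies*

$$\Pr[S\cap B=\emptyset,\ g(S)\le\beta]\le e^{-x(B)}\min\Big\{\Lambda(\mu),\frac{\mathbb E(1-g(\Pi_1))^+}{1-\beta}\Big\}+\frac{4\rho^2}{(1-\beta)N}.$$

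***Proof*** Set $C=2/(1-\beta)$. Call a family $Z_t:2^V\to[0,C]$ a *certificate* if:

1) $Z_t(S)$ is nonincreasing in $S$ and depends only on $S\setminus B$;
2) $Z_t(\emptyset)-Z_t(S)\le Ct\rho$ for every base $S$;
3) $Z_1(S)\ge1$ whenever $g(S)\le\beta$;
4) $\mathcal DZ_t\le0$ on bases.

We first show that any certificate bounds the probability in question by $e^{-x(B)}Z_0(\emptyset)+2C\rho^2/N$. Put

$$W_t(S)=e^{-(1-t)x(B)}(1-t)^{|S\cap B|}.$$

This is $\widehat\psi_t$ for $\psi_t(R)=e^{-(1-t)x(B)}\mathbf 1[R\text{ misses }B]$, which has $\mathcal A\psi_t=0$. Lemma 3 gives $\mathcal DW_t\le0$.

If both elements of a swap lie in $B$, or both lie outside it, then one of $W_t,Z_t$ is unchanged. Otherwise the two move in opposite directions. The product of their increments is thus nonpositive, and $U_t=W_tZ_t$ satisfies

$$\mathcal DU_t\le W_t\,\mathcal DZ_t+Z_t\,\mathcal DW_t\le0.$$

Also $0\le U_t(\emptyset)-U_t(S)\le2Ct\rho$ on bases. Let $S_0,S_1,\dots$ be the states of the walk. Since $J$ is uniform, telescoping gives

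$$\frac d{dt}\mathbb EU_t(S_J)\le-\frac1t\,\mathbb E\mathcal LU_t(S_J)=\frac\rho{tN}\,\mathbb E[U_t(S_0)-U_t(S_N)]\le\frac{2C\rho^2}N.$$

Now $U_1\ge1$ on the event in question, and $U_0=e^{-x(B)}Z_0(\emptyset)$ on bases. Integrating over $t$ proves the asserted bound.

It remains to give a certificate for each term of the minimum. The constant 1 is one. Each of the other three has the form $\widehat\psi_t$ or $\min\{1,\widehat\psi_t\}$, where $\psi_t$ is nonincreasing, ignores $B$, and takes values in $[0,C]$. This gives condition 1, and it gives condition 2 because $\Pr[S^t\ne\emptyset]\le t\rho$. Condition 3 is immediate on setting $t=1$, so we check only condition 4.

*The truncated mean.* Let $\psi_t(R)=\mathbb E(1-g(R+\Pi_{1-t}))^+/(1-\beta)$. By (3), $\mathcal A\psi_t=0$. So $\widehat\psi_t$ is a certificate, with initial value $\mathbb E(1-g(\Pi_1))^+/(1-\beta)$.

For the last two certificates, define

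$$a(t)=\mathbb Eg(\Pi_{1-t})/\beta,\qquad G_t(R)=\mathbb Eg(R+\Pi_{1-t})/\beta-a(t).$$

The function $a$ is concave and nonincreasing, with $a(0)=\mu$ and $a(1)=0$. Each $G_t$ satisfies the hypotheses of Lemma 4. By (3),

$$\partial_tG_t(R)+\sum_vx_vG_t(v|R)=-a'(t).\tag{9}$$

The first term vanishes at $R=\emptyset$, and the sum is nonincreasing in $R$. Hence $\partial_tG_t(R)\ge0$.

Let $\psi^k_t=(k-G_t)^+$ and $D_k=\widehat{\psi^k_t}$ for $k=1,2$. If $\psi_t^k(R)=s$, then

$$\partial_t\psi^k_t(R)\le-\min\{1,s\}\,\partial_tG_t(R),$$

$$\psi^k_t(v|R)=-\min\{s,G_t(v|R)\}\le-\min\{1,s\}\,G_t(v|R).$$

By (9), $\mathcal A\psi^k_t\le a'\min\{1,\psi^k_t\}$. Since $\psi^1_t\le1$ and $\min\{1,\psi^2_t\}=\psi^2_t-\psi^1_t$, Lemma 3 yields

$$\mathcal DD_1\le a'D_1,\qquad \mathcal DD_2\le a'(D_2-D_1).\tag{10}$$

*The term $(2+\mu)e^{-\mu}$.* This is the initial value of $Z_t=e^{-a}(D_2+aD_1)$. By (10),

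$$\mathcal DZ_t\le e^{-a}a'\big[-(D_2+aD_1)+(D_2-D_1)+D_1+aD_1\big]=0.$$

*The term $2/(1+\mu)$.* We may assume $\mu\ge1$. The term is then the initial value of $Z_t=\min\{1,D_2/(1+a)\}$.

Where $Z_t(S)=1$, the function is at its maximum in both arguments, so $\partial_tZ_t=0$ and $\mathcal LZ_t\le0$. Elsewhere it equals its upper bound $D_2/(1+a)$ at the current state, so (10) gives

$$\mathcal DZ_t\le\frac{a'}{1+a}\Big(D_2-D_1-\frac{D_2}{1+a}\Big).$$

Concavity gives $1+a\ge1+(1-t)\mu\ge2-t$, and here $D_2/(1+a)<1$. By Lemma 4 the expression in parentheses is nonnegative. Since $a'\le0$, condition 4 holds. ∎

### D. Proof of Theorem 1

Assume $\mathrm{OPT}>0$, since otherwise there is nothing to prove. For some $i$ and $v$ we have $f_i(v)\le\mathrm{OPT}\le nf_i(v)$, so some trial level lies in $[\mathrm{OPT}/(1+\xi),\mathrm{OPT}]$. By Lemma 2, the chosen level satisfies $\beta'c\ge\beta\,\mathrm{OPT}$.

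If $f_i(S)<\beta'c$, then $S$ misses $B_i$ and $g_i(S)<\beta'$. The function $\Lambda$ is nonincreasing and Lipschitz. Lemmas 2 and 5, applied with $\beta'$, therefore bound the probability of this event by $1-\Gamma_\kappa(\beta')+O_\beta(\xi)$. Since $\Gamma_\kappa$ is continuous, a small enough $\xi$ gives the guarantee.

Let $Q(m)$ be the quantity maximized in (6). For $m\le\delta$ we have $Q(m)\le e^{\delta-1}=1-\gamma^*_\kappa(\beta)$. Each of the three claims also needs a bound on $[\delta,1]$.

(a) We have $\beta=h(\delta)\ge1-e^{-\delta}$, so $e^{\delta-1}\le1/(e(1-\beta))$. For $m\ge\delta$,

$$Q(m)\le\frac{(1+\lambda\delta)e^{-\lambda\delta}}{e(1-\beta)}\le\frac1{e(1-\beta)}.$$

Both comparisons with $1/(e(1-\beta))$ are strict when $\kappa<1$.

(b) We have $Q(m)\le2\beta e^{m-1}/(\beta+h(m))$. This bound is log-convex because $h$ is concave, so its maximum on $[\delta,1]$ is at an endpoint. That proves the first inequality. Next, $h'(1)=1-\kappa+\kappa/e\ge\alpha_\kappa/2$, so

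$$\frac{\alpha_\kappa-\beta}{\alpha_\kappa+\beta}\ge\frac{h'(1)(1-\delta)}{2\alpha_\kappa}\ge\frac{1-\delta}4\ge\frac{\gamma^*_\kappa(\beta)}4.$$

(c) Let $\Theta$ be continuous, with $\Theta(1)=0$, slope $4/9$ on $[1,3/2]$, and slope $5/7$ afterwards. We claim that $-\ln\Lambda\ge\Theta$ on $[1,\infty)$.

On $[1,3/2]$ this follows from the concavity of $\ln\frac{1+\mu}2$ and from $\ln\frac54>\frac29$. At $\mu=3/2$ the function $\mu-\ln(2+\mu)$ exceeds $2/9$, and from there on its slope is at least $5/7$. This proves the claim.

Now let $\beta\le4/(9+7\kappa)$. If $h(m)\le3\beta/2$, then

$$h'(m)=1-\kappa(1-e^{-m})\ge1-\kappa h(m)\ge1-\tfrac32\kappa\beta\ge\tfrac94\beta.$$

For every $m\le1$,

$$h'(m)/\beta\ge(1-\kappa+\kappa/e)(9+7\kappa)/4\ge4/e>7/5,$$

because the product is concave in $\kappa$ and so is smallest at an endpoint. Thus $\Theta(h(m)/\beta)$ vanishes at $m=\delta$ and has slope at least 1 on $[\delta,1]$. Hence $Q(m)\le e^{m-1}e^{-(m-\delta)}=e^{\delta-1}$ on that interval. ∎

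### E. Additive objectives on partition matroids

The parts of a partition matroid can be rounded independently. For additive objectives this removes the restriction on $\beta$.

**Theorem 2.** *For additive objectives with nonnegative rational weights on a unit partition matroid, a randomized polynomial-time algorithm returns $S\in\mathcal I$ such that, for every $i$ and every $\beta\in(0,1)$,*

$$\Pr[f_i(S)\ge\beta\,\mathrm{OPT}]\ge1-e^{\beta-1}.$$

***Proof*** Scale the weights to integers, and assume $\mathrm{OPT}>0$. Consider the linear program

$$x\in\mathcal P,\qquad\sum_vx_v\min\{1,f_i(v)/c\}\ge1\quad\text{for all }i.$$

It is feasible at $c=\mathrm{OPT}$, and feasibility is monotone in $c$. Binary search over the integers therefore finds a feasible $c\ge\mathrm{OPT}$. Independently in each part, select at most one element, choosing $v$ with probability $x_v$.

Fix $i$ and $\beta$. Let $X_j$ be $\min\{1,f_i(v)/c\}$ for the element $v$ selected in part $j$, or 0 if there is none. Then $X=\sum_jX_j$ has mean at least 1, and it suffices to show $\Pr[X<\beta]\le e^{\beta-1}$.

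Let $b=\sum_j\Pr[X_j\ge\beta]$ and $\eta=1-b-\beta$. Failure requires the event that every $X_j<\beta$, which has probability at most $e^{-b}$. We are done if this event is null or if $\eta\le0$.

Otherwise, condition on this event. The $X_j$ remain independent, they lie in $[0,\beta]$, and their total mean is at least $1-b=\beta+\eta$. It remains to bound the conditional failure probability by $e^{-\eta}$.

If $\eta\le0.45$, apply (4) to the variables $1-X_j/\beta$ with $\theta=\eta/\beta$. Since $\beta+\eta\le1$,

$$\Pr[X>\beta]\ge\min\Big\{\frac\eta{\beta+\eta},\frac1e\Big\}\ge\min\Big\{\eta,\frac1e\Big\}\ge1-e^{-\eta}.$$

If $\eta>0.45$, then $\beta<0.55$ and $\mu=1+\eta/\beta>1.8$. A variable in $[0,1]$ is dominated in convex order by the Bernoulli variable of the same mean, and hence by the Poisson variable of that mean. This order is preserved by independent sums, and $X/\beta$ has mean at least $\mu$. Therefore

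$$\Pr[X<\beta]\le\mathbb E(2-X/\beta)^+\le(2+\mu)e^{-\mu}\le e^{-0.55(\mu-1)}\le e^{-\eta}.$$

The third inequality holds because $\mu-\ln(2+\mu)$ exceeds $0.44$ at $\mu=1.8$ and has slope above $0.55$ from there on. ∎

## V. Hardness Results

We reduce from Label Cover. An instance is a bipartite multigraph with sides $X,Y$, in which all vertices of $Y$ have the same degree, together with a map $\varphi_E:\Sigma\to\Sigma$ for each edge $E$. A labeling of the vertices satisfies $E$ if $\varphi_E$ sends the label of its $X$-end to the label of its $Y$-end.

For every $\zeta>0$ there is a finite alphabet $\Sigma$ for which the following is NP-hard: distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\zeta$ of the edges [21]–[23].

Our construction follows the pattern of the coverage reductions of Feige [23] and Dudycz et al. [24]. The additional feature is a mixture of large and small weights, tuned so that the small weights fall just short of $\beta$.

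**Theorem 3.** *Fix a rational $\kappa\in[0,1]$, $\beta\in(0,1]$ and $\epsilon>0$. Given a unit partition matroid and explicit monotone submodular objectives of curvature at most $\kappa$, it is NP-hard to distinguish the following cases:*

1) *$\mathrm{OPT}\ge1$;*
2) *every independent set has $f_i(S)\ge\beta$ for at most a fraction $\gamma^*_\kappa(\beta)+\epsilon$ of the objectives.*

***Proof*** Choose rationals $0<s<s'<\delta$ with $1-e^{s-1}\le\gamma_\kappa^*(\beta)+\epsilon/3$. Note that $h(s')<\beta$. Let $d$ be a large constant, and take a Label Cover instance with $\binom d2\zeta\le\epsilon/3$. The ground set is $X\times\Sigma$, with one part for each vertex of $X$.

An objective is specified by three random choices:

- a uniform vertex $y\in Y$;
- independent uniform edges $E_1,\dots,E_d$ at $y$;
- an independent type $\tau(\sigma)$ for each $\sigma\in\Sigma$, equal to 0 with probability $s$ and to each $j\in\{1,\dots,d\}$ with probability $(1-s)/d$.

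We list all outcomes, with multiplicities proportional to their probabilities. The list has polynomial length, since $d$, $s$ and $\Sigma$ are constant.

Give the pair $(j,\sigma)$ weight $w(j,\sigma)=1/d$ if $\tau(\sigma)=0$, weight 1 if $\tau(\sigma)=j$, and weight 0 otherwise. Then $\sum_jw(j,\sigma)=1$ for every $\sigma$. An element $(z,l)$ *produces* the pair $(j,\varphi_{E_j}(l))$ for each $j$ such that $z$ is the $X$-end of $E_j$.

Let $\mathrm{lin}(S)$ be the total weight of the pairs produced by $S$, counted with multiplicity. Draw $\chi(\sigma)$ from the distribution $w(\cdot,\sigma)$, independently for each $\sigma$. Let $\mathrm{cov}(S)$ be the probability that $S$ produces some pair $(j,\sigma)$ with $\chi(\sigma)=j$. The objective is

$$f=(1-\kappa)\,\mathrm{lin}+\kappa\,\mathrm{cov}.$$

Here $\mathrm{lin}$ is additive, and $\mathrm{cov}$ is a weighted coverage function with $\mathrm{cov}(v)\le\mathrm{lin}(v)$. So $f$ is monotone submodular, and $f(v|A)\ge(1-\kappa)\mathrm{lin}(v)\ge(1-\kappa)f(v)$ for $v\notin A$.

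Suppose a labeling satisfies every edge. The corresponding base produces the pairs $(1,\sigma),\dots,(d,\sigma)$, where $\sigma$ is the label of $y$. Thus $\mathrm{lin}=\mathrm{cov}=1$ for every objective, and $\mathrm{OPT}\ge1$.

Suppose instead that no labeling satisfies more than a fraction $\zeta$ of the edges. By monotonicity it suffices to consider a base $S$. It produces exactly one pair $(j,\sigma_j)$ for each $j$.

Label each $y$ by projecting along a random incident edge. This satisfies an expected fraction $\Pr[\sigma_1=\sigma_2]$ of the edges, so $\Pr[\sigma_1=\sigma_2]\le\zeta$. Hence the $\sigma_j$ are distinct except with probability $\epsilon/3$.

When they are distinct, their types are independent. The probability that no $j$ has $\tau(\sigma_j)=j$ is $(1-(1-s)/d)^d$, which tends to $e^{s-1}$ as $d$ grows. The probability that more than $s'd$ of these types are 0 tends to zero. If no $j$ has $\tau(\sigma_j)=j$ and at most $s'd$ of the types are 0, then

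$$f(S)\le(1-\kappa)s'+\kappa\big(1-(1-1/d)^{s'd}\big).$$

The right side tends to $h(s')<\beta$. For large $d$, the fraction of objectives that reach $\beta$ is therefore at most $1-e^{s-1}+2\epsilon/3\le\gamma^*_\kappa(\beta)+\epsilon$. ∎

Consequently, no polynomial-time algorithm guarantees a fraction exceeding $\gamma^*_\kappa(\beta)$ by a constant unless P = NP. No randomized one does so in expectation unless NP = RP. Table I compares the bounds for additive objectives.

| $\beta$ | 0.25 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|
| MatSat with $\alpha=1-1/e$ | 0.509 | 0.387 | 0.080 | none |
| Chernoff bound | 0.332 | 0.208 | 0.089 | 0.021 |
| Theorem 1(b), (c): any matroid | **0.528** | **0.451** | 0.250 | 0.111 |
| Theorem 2: unit partition matroid | **0.528** | **0.451** | **0.330** | **0.181** |
| Theorem 3: upper bound | 0.528 | 0.451 | 0.330 | 0.181 |

TABLE I: Guaranteed fractions for $\kappa=0$, rounded to three decimals. Bold entries meet the upper bound.

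## VI. Conclusion

The MatSat guarantee with $\alpha=1-1/e$ is optimal for unrestricted monotone submodular objectives on a matroid, and it can be strictly improved under every curvature bound $\kappa<1$. Unless NP = RP, the best fraction achievable in polynomial time is $\gamma^*_\kappa(\beta)$ in each of the following cases:

- $\kappa=1$;
- $\beta\le4/(9+7\kappa)$;
- $\beta\ge1-\kappa/e$, where the fraction is zero;
- additive objectives on a unit partition matroid.

In the remaining cases we determine the fraction only within a factor of four. Closing that gap, and treating intersections of matroids, remain open.
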